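\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\wh{\widehat}
\def\pover{\buildrel p\over\longrightarrow}
\newcommand{\E}{\mathbb E}
\newcommand{\mbR}{\mathbb R}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\calG}{\mathcal G}
\newcommand{\calM}{\mathcal M}
\newcommand{\calD}{\mathcal D}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\Rout}{R_{\mathrm{out}}}
\DeclareMathOperator{\softmax}{softmax}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for\\
Mixture-of-Experts Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixture-of-experts model averaging (\textsc{MoEMA}) combines conditional
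generators through a neural-network gate fitted by a maximum mean
discrepancy criterion. \citet{gong2026} showed that the risk of the fitted
gate is asymptotically that of the best H\"older gate. We give a short,
elementary proof of this theorem. One exponential inequality controls the
randomness of the covariates, the responses and the generated samples
together. Because the risk is a squared norm, a crude network
approximation is then sufficient, and a maximum of Taylor minorants
provides it. The proof needs weaker rate conditions than the original
statement. It also yields out-of-sample optimality with no stability
assumption on the generators.

\medskip
\noindent\textbf{Keywords:} asymptotic optimality, conditional generative
model, maximum mean discrepancy, model averaging, ReLU network
\end{abstract}

\section{Introduction}\label{sec:intro}

Several generative models are often available for one conditional sampling
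task, and which of them is best can depend on the input. The \textsc{MoEMA}
method of \citet{gong2026} mixes them with weights produced by a softmax
network. The network is fitted by minimising an estimate of the conditional
maximum mean discrepancy (MMD), so only samples from the candidates are
needed.

The main guarantee for this method is Theorem~4 of \citet{gong2026}. It
states that the criterion is uniformly consistent, and that the risk of the
fitted gate divided by the oracle risk $\xi_n$ tends to one. Its difficulty
is that $\xi_n$ may tend to zero, so every error must be small relative to
$\xi_n$. Meanwhile the number of candidates may grow, the network parameters
are unbounded, and the candidates may have been trained on the data used to
fit the gate.

In this paper, we derive the theorem from two observations. The first
concerns estimation. Given the unordered pairs formed by the covariates and
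an independent copy of them, the data arise in three stages: coin tosses
select the covariates, the responses are drawn, and the generators are
sampled. The exponential moment bounds of the three stages multiply. One
union bound therefore controls the whole criterion, and its linear and
quadratic parts never have to be separated.

The second observation concerns approximation. The square root of the risk
is a distance, so an error $\varepsilon$ in the gate raises the oracle risk
to at most $(\xi_n^{1/2}+C\varepsilon)^2$. We therefore need only
$\varepsilon^2=o(\xi_n)$, rather than $\varepsilon=o(\xi_n)$. This halves
the required exponent, and so removes the need for the sharp approximation
theory of deep networks. It is enough to evaluate one polynomial after
another and keep the largest value.

The resulting proof consists of three lemmas and rests on three textbook
facts: the bounded differences inequality, Warren's count of sign patterns
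and Whitney's projection lemma. It uses no pseudo-dimension or
covering-number theorem, no Bernstein inequality and no stability argument.
A network approximation theorem is quoted only when the covariate has
exactly two coordinates, where the prescribed depth is unusually small.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setup}
fixes the setting, Section~\ref{sec:theory} states the results, and
Section~\ref{sec:disc} comments on their scope. All proofs are in the
Supplementary Material that follows.

\section{Related Work}\label{sec:related}

\subsection{Model Averaging with Input-Dependent Weights}
Deducing optimality from a uniform bound on the relative error of a
criterion is classical \citep{li1987,hansen2007}. \citet{gao2026} proved
optimality of softmax-network weights for pretrained predictors, and
\citet{gong2026} treated conditional generators. We know of no other proof
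of the latter result. The supplementary proofs of these two papers were not
available to us, so our comparisons rest on their main texts.

\subsection{Approximation by ReLU Networks}
The architecture and rate in \citet{gong2026} have the form of those in
\citet{jiao2023}, whose approximation theorem builds on the bit-extraction
construction of \citet{lu2021}. Our replacement is a higher-order version of
the envelope of \citet{mcshane1934}. We implement it with the squaring
network of \citet{yarotsky2017}, serial evaluation of polynomials as in
\citet{yarotsky2020}, and the running maximum of \citet{hanin2017}. That
approximation errors enter a squared loss through their squares is familiar
from least squares regression.

\subsection{Uniform Deviation Bounds}
Symmetrisation with a negative offset is a standard route to relative
deviation bounds; see \citet[Chapter~11]{gyorfi2002} and \citet{liang2015}.
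Counting activation patterns layer by layer is due to \citet{bartlett1998}
and \citet{bartlett2019}. We apply their count directly to ratios of softmax
weights.

\section{Problem Setting and the MoEMA Estimator}\label{sec:setup}

\subsection{Criterion and Risks}
The data $\calD_n$ consist of $n$ independent blocks. Block $i$ contains a
covariate $x_i\sim P_X$ in $\calX\subset\mbR^q$ and $N_i$ conditionally
independent responses $y_{i,j}\sim P(\cdot\mid x_i)$. The fitted generators
$\wh\calQ=\{\wh Q^{(m)}\}_{m\le M}$ may depend on $\calD_n$ in any way. Given
$(\calD_n,\wh\calQ)$, we draw independent samples
$y^{(m)}_{i,\ell}\sim\wh Q^{(m)}(\cdot\mid x_i)$ for $\ell\le N_g$, where
$N_g\ge2$.

Let $k$ be a reproducing kernel on the response space, and let $\|\cdot\|$
be the norm of its Hilbert space. The MMD between two distributions is the
distance between their mean embeddings $\int k(\cdot,y)\,Q(dy)$
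\citep{gretton2012}. Write $\mu(x)$, $\wh\nu_m(x)$ and $\nu_m(x)$ for the
embeddings of $P(\cdot\mid x)$, $\wh Q^{(m)}(\cdot\mid x)$ and
$Q^{(m)}_\ast(\cdot\mid x)$, where $\calQ_\ast=\{Q_\ast^{(m)}\}_{m\le M}$ is a
pool of nonrandom limiting generators.

A \emph{gate} is a measurable map $w$ from $\calX$ to the simplex
$\Delta^{M-1}$. Its criterion value is
$\wh R(w)=n^{-1}\sum_{i=1}^n c_i(w)$, where
\[
c_i(w)=\|\mu(x_i)\|^2-2\sum_m w_m(x_i)\wh B_{i,m}
+\sum_{m,m'}w_m(x_i)w_{m'}(x_i)\wh C_{i,m,m'} .
\]
Here $\wh B_{i,m}$ is the average of $k(y_{i,j},y^{(m)}_{i,\ell})$ over
$(j,\ell)$, and $\wh C_{i,m,m'}$ is the average of
$k(y^{(m)}_{i,\ell},y^{(m')}_{i,\ell'})$ over $(\ell,\ell')$, omitting
$\ell=\ell'$ when $m=m'$. The unknown first term does not affect
minimisation over $w$.

Put $\nu_w=\sum_m w_m\nu_m$ and $\wh\nu_w=\sum_m w_m\wh\nu_m$, and define
\[
f_w(x)=\|\nu_w(x)-\mu(x)\|^2,\qquad R(w)=\int f_w\,dP_X,\qquad
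\Rout(w)=\int\|\wh\nu_w-\mu\|^2\,dP_X .
\]
In the notation of \citet{gong2026}, $\wh R$ is $\wh{\mathrm{cMMD}}{}^2$.
Since the kernel averages are unbiased, $R$ is their in-sample risk
$\mathrm{IcMMD}^2(\cdot,\calQ_\ast)$ and $\Rout$ is their out-of-sample risk
$\mathrm{OcMMD}^2(\cdot,\wh\calQ)$.

\subsection{H\"older Gates and Network Gates}
Fix $\kappa,c_0>0$ and let $b=\lceil\kappa\rceil$. The H\"older class
$\calG^\kappa$ consists of the functions whose partial derivatives of order
at most $b-1$ are bounded by $c_0$, with those of order $b-1$ H\"older
continuous with exponent $\kappa-b+1$ and constant $c_0$. As $\calX$ may have
empty interior, we take these functions to be defined on $\mbR^q$. A cube
containing $\calX$ would serve equally well, since extension to $\mbR^q$ only
multiplies $c_0$ by a constant.

Consider gates $w=\softmax(g_1,\dots,g_{M-1},0)$. Following Section~5.2 of
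\citet{gong2026}, let $\calW$ be the class in which every score $g_m$ lies in
$\calG^\kappa$. Let $\calW_n$ be the class in which every $g_m$ is a fully
connected ReLU network with width $W$, $D$ affine layers and $S$
unrestricted parameters. The oracle risk is $\xi_n=\inf_{\calW}R$.

The \textsc{MoEMA} gate $\wh w$ minimises $\wh R$ over $\calW_n$. As the
minimum need not be attained, we allow any $\wh w\in\calW_n$ with
$\wh R(\wh w)\le\inf_{\calW_n}\wh R+o_p(\xi_n)$.

\section{Theoretical Results}\label{sec:theory}

Limits are taken as $n\to\infty$. The quantities $p,q,\kappa,c_0,K$ and the
manifold $\calM$ below are fixed, and $C$ denotes constants depending only on
them. Everything else may vary with $n$. The following are Assumptions~1, 2
and 5--7 of \citet{gong2026}.

\begin{assumption}\label{as:gen}
$\wh a_n:=\max_m\sup_{x\in\calX}\|\wh\nu_m(x)-\nu_m(x)\|=O_p(a_n)$.
\end{assumption}

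\begin{assumption}\label{as:ker}
The kernel is measurable and $|k|\le K$.
\end{assumption}

\begin{assumption}\label{as:hold}
The population-optimal gate has H\"older scores: some minimiser of $R$ over
all gates belongs to $\calW$.
\end{assumption}

Assumption~\ref{as:hold} spells out what \citet{gong2026} introduce as
smoothness of the population-optimal weight function. We use it only to
know that $R(\wh w)\ge\xi_n$.

\begin{assumption}\label{as:man}
$\calX$ lies in a compact smooth submanifold $\calM\subset\mbR^q$ of
dimension $p\ge1$, possibly with boundary.
\end{assumption}

With $d=p\log q$, the architecture prescribed by \citet{gong2026} is
\begin{equation}\label{eq:arch}
W=114\,b\,d^{\,b},\qquad D=21b^2\lceil L\log_2(8L)\rceil,\qquad
L=n^{d/\{2(d+2\kappa)\}},
\end{equation}
where $W$ may be rounded either way. The formula for $W$ degenerates in two
cases. It gives zero when $q=1$, and there we put $d=1$. When $(p,q)=(1,2)$
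it tends to zero as $\kappa$ grows, and we put $W=15$ once it falls below
that value, which happens for $\kappa>12$. In all other cases
\eqref{eq:arch} is used unchanged. Write $\tau_n=1/\min_iN_i+1/N_g$.

\begin{assumption}\label{as:rate}
With $H_n=MSD\log(S)\log(KnM)/n$, each of $(H_n\tau_n)^{1/2}$, $H_n$,
$M^2n^{-\kappa/(2\kappa+d)}$, $n^{-1/2}$ and $a_n$ is $o(\xi_n)$.
\end{assumption}

We need less than this. Put $h_n=MSD\log(nM)/n$ and
$\varepsilon_n=L^{-\kappa/d}$, so that
$\varepsilon_n^2=n^{-\kappa/(2\kappa+d)}$. Assumption~\ref{as:rate} enters
only through its consequence
\begin{equation}\label{eq:rate}
(h_n\tau_n)^{1/2}+h_n+\varepsilon_n^2+a_n=o(\xi_n),
\end{equation}
from which the factors $M^2$ and $\log S$ have disappeared.

\begin{theorem}[\citealp{gong2026}, Theorem~4]\label{thm:in}
Under Assumptions~\ref{as:gen}--\ref{as:rate}, with the architecture
\eqref{eq:arch},
\[
\sup_{w\in\calW_n}|\wh R(w)-R(w)|\pover0
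\qquad\text{and}\qquad
\frac{R(\wh w)}{\inf_{w\in\calW}R(w)}\pover1 .
\]
\end{theorem}

The proof is in Subsection~\ref{sec:pf-in}. It gives the first assertion and
the upper bound $R(\wh w)\le\{1+o_p(1)\}\xi_n$ without
Assumption~\ref{as:hold}. The matching lower bound does require a condition
of that kind. For example, take $M=2$, $Q_\ast^{(1)}=P$ and a fixed
$Q_\ast^{(2)}$ at positive MMD from $P$. Then $\xi_n$ is a positive constant
because H\"older scores are bounded, whereas $\inf_{\calW_n}R=0$. By
\eqref{eq:oracle} below, the ratio tends to zero.

\begin{theorem}\label{thm:out}
Under the same conditions,
$\Rout(\wh w)/\inf_{w\in\calW}\Rout(w)\pover1$.
\end{theorem}

Theorem~\ref{thm:out} is Theorem~5 of \citet{gong2026} with its stability
condition, their Assumption~8, removed. It is deduced from
Theorem~\ref{thm:in} in Subsection~\ref{sec:pf-out}.

\section{Discussion}\label{sec:disc}

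The optimality of \textsc{MoEMA} comes down to two properties of the MMD
criterion: each draw has a small influence on it, and its risk is a squared
norm. The simplicity of our argument has a price, since the approximation
constant depends on $\calM$ and we do not track its growth with the
dimension. We have also not addressed convergence of the weights themselves
\citep[Theorem~6]{gong2026}, which raises the separate question of whether a
mixture determines its weights.

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

Multiplying $k$ by a constant changes neither the hypotheses nor the
conclusions, so we take $K=1/16$. Every mean embedding then has norm at most
$1/4$, and $0\le f_w\le1/4$. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $F$ is a function of $N$ independent variables, and changing
one variable changes $F$ by at most $c$, then
$\E e^{t(F-\E F)}\le e^{t^2Nc^2/8}$ for all real $t$
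\citep[proof of Theorem~6.2]{boucheron2013}.
\item[(F2)] For $r\ge1$ polynomials $P_j$ on $\mbR^s$ of degree at most
$l\ge1$, the sign vector $(\mathbf 1\{P_j>0\})_{j\le r}$ takes at most
$(4erl)^s$ values. This is trivial if $r<s$. Otherwise it follows from
Warren's bound $2(2erl/s)^s$ \citep[Theorem~8.3]{anthony1999}.
\item[(F3)] Some linear map $\mbR^q\to\mbR^{2p+1}$ restricts to a smooth
embedding of $\calM$ \citep[Lemma~6.13, iterated]{lee2013}.
\end{itemize}

\section{Technical Lemmas}

\subsection{Estimation Error}

\begin{lemma}\label{lem:count}
Given $2n$ points of $\calX$, the class $\calW_n$ can be split into at most
$e^{Cnh_n}$ cells so that any $w,w'$ in the same cell satisfy
$\|w(x)-w'(x)\|_1\le2/n$ at each of the points.
\end{lemma}

\begin{proof}
A gate has at most $MS$ parameters. Classify parameter vectors by the signs
of the inputs to all hidden units at the $2n$ points, one layer at a time.
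Once the signs in the earlier layers are fixed, the inputs to layer $l$ are
polynomials of degree at most $l$ in the parameters. At layer $D$, record
instead the signs of
\[
g_{m'}(x)-g_m(x)-\log\frac{j}{nM},\qquad m,m'\le M,\quad 1\le j\le nM,
\]
at the same points, with $g_M=0$. Each of the $D$ stages involves at most
$2n^2M^3W$ polynomials. By (F2) there are at most
$(8en^2M^3WD)^{MSD}\le e^{Cnh_n}$ cells, since $W\le C$ and $D\le Cn$.

At each point, the signs with $j=nM$ identify an index $m$ of largest
weight. The other signs locate every coordinate of $u=w/w_m\in(0,1]^M$ to
within $1/(nM)$. Two gates in one cell thus have $\|u-u'\|_1\le1/n$. Since
$w=u/\|u\|_1$ and $\|u\|_1\ge1$, they have $\|w-w'\|_1\le2/n$.
\end{proof}

\begin{lemma}\label{lem:dev}
For each $\lambda\in(0,1]$ there is a random variable $\Gamma\ge0$ with
$\E\Gamma\le Ch_n/\lambda$ such that
\[
|\wh R(w)-R(w)|\le\lambda R(w)+\lambda\tau_n+\wh a_n+\Gamma
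\qquad\text{for all }w\in\calW_n .
\]
\end{lemma}

\begin{proof}
\emph{Decomposition.} Let $\bar\mu_i=N_i^{-1}\sum_jk(\cdot,y_{i,j})$. With
all functions evaluated at $x_i$,
\[
\E\{c_i(w)\mid\calD_n,\wh\calQ\}
=\|\mu\|^2-2\langle\bar\mu_i,\wh\nu_w\rangle+\|\wh\nu_w\|^2 .
\]
Replacing $\wh\nu_w$ by $\nu_w$ changes the right side by at most $\wh a_n$.
Hence $c_i(w)$ is within $\wh a_n$ of $f_w(x_i)+U_i+V_i$, where
\[
U_i=c_i(w)-\E\{c_i(w)\mid\calD_n,\wh\calQ\},\qquad
V_i=-2\langle\bar\mu_i-\mu(x_i),\nu_w(x_i)\rangle .
\]
Draw $x'_1,\dots,x'_n$ from $P_X$, independently of each other and of
everything else, and set
\[
R'(w)=\frac1n\sum_if_w(x_i'),\qquad
Z(w)=\frac1n\sum_i\{U_i+V_i+f_w(x_i)-f_w(x_i')\}.
\]
Let $T(w)=|Z(w)|-\lambda R'(w)-\lambda\tau_n$ and
$T^\ast=\max\{0,\sup_{\calW_n}T\}$. The supremum is measurable, since it can
be restricted to rational parameters. For every $w\in\calW_n$,
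\[
|\wh R(w)-R'(w)|\le\lambda R'(w)+\lambda\tau_n+\wh a_n+T^\ast .
\]
Averaging over the $x_i'$ gives the stated inequality, with $\Gamma$ the
corresponding average of $T^\ast$. It remains to bound $\E T^\ast$.

\emph{One gate.} Let $\E_0$ denote expectation given the unordered pairs
$\{x_i,x_i'\}$. Fix $w$ and $|t|\le1$. We integrate out three sources of
randomness in turn, each of them conditionally independent across $i$.
\begin{enumerate}
\item \emph{Generated samples.} Changing the vector
$(y_{i,\ell}^{(m)})_{m\le M}$ for one $\ell$ moves each $\wh B_{i,m}$ by at
most $2K/N_g$ and each $\wh C_{i,m,m'}$ by at most $4K/N_g$. The weights sum
to one, so $c_i(w)$ moves by at most $8K/N_g$. By (F1), $e^{tU_i}$ has
conditional mean at most $e^{t^2/N_g}$.
\item \emph{Responses.} The term $V_i$ does not involve $\wh\calQ$. It is
centred given the covariates, and one response moves it by at most $4K/N_i$.
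By (F1), $e^{tV_i}$ has conditional mean at most $e^{t^2/N_i}$.
\item \emph{Order within each pair.} Put $u=f_w(x_i)$ and $v=f_w(x_i')$.
The average of $e^{t(u-v)-t^2v}$ over the two equally likely orders is
\[
e^{-t^2(u+v)/2}\cosh\{(t+t^2/2)(u-v)\}\le1,
\]
because $\cosh z\le e^{z^2/2}$, $(1+t/2)^2\le4$ and $(u-v)^2\le(u+v)/4$.
\end{enumerate}
Together these give $\E_0\exp[n\{tZ(w)-t^2R'(w)-t^2\tau_n\}]\le1$. Taking
$t=\pm\lambda$ yields $\E_0e^{n\lambda T(w)}\le2$.

\emph{All gates.} Apply Lemma~\ref{lem:count} to the $2n$ points, which are
fixed under $\E_0$. Each of $U_i$, $V_i$, $f_w(x_i)$ and $f_w(x_i')$ is a
polynomial of degree at most two in one weight vector, with coefficients
bounded by $C$. It is therefore $C$-Lipschitz for $\|\cdot\|_1$ on the
simplex, and so $T$ varies by at most $C/n$ on each cell. Summing over one
gate from each cell gives
$\E_0e^{n\lambda T^\ast}\le1+2e^{C}e^{Cnh_n}$. By Jensen's inequality,
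$\E T^\ast\le Ch_n/\lambda$.
\end{proof}

\subsection{Approximation Error}

\begin{lemma}\label{lem:app}
For all large $n$, every $g\in\calG^\kappa$ is within $C\varepsilon_n$,
uniformly on $\calM$, of a ReLU network of width $W$ and depth $D$.
\end{lemma}

\begin{proof}
Suppose $q\ne2$, so that $d\ge p$ and $W\ge114p$. The case $q=2$ is treated
in Section~\ref{sec:plane}.

\emph{Reducing the number of inputs.} By (F3), an affine map $\Pi$ embeds
$\calM$ in $I=[0,1]^{2p+1}$. Extend its inverse from the compact set
$\Pi(\calM)$ to a smooth map $\Phi:\mbR^{2p+1}\to\mbR^q$, and put
$G=g\circ\Phi$. Then $g=G\circ\Pi$ on $\calM$, and by the chain rule $G$ has
$\kappa$-H\"older norm at most $C$ on $I$.

\emph{A maximum of polynomials.} For $0<\delta\le1/2$, choose a $\delta$-net
$z_1,\dots,z_J$ of $\Pi(\calM)$ with $J\le C\delta^{-p}$. The Taylor
polynomial $G_j$ of $G$ at $z_j$, of degree $b-1$, satisfies
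$|G(z)-G_j(z)|\le C_1\|z-z_j\|_2^\kappa$ on $I$. Define the polynomials
\[
\pi_j(z)=G_j(z)-C_1\delta^\kappa\bigl\{1+(\|z-z_j\|_2/\delta)^{2b}\bigr\}.
\]
Since $t^\kappa\le1+t^{2b}$ for $t\ge0$, we have $\pi_j\le G$ on $I$. Also
$\pi_j\ge G-3C_1\delta^\kappa$ within distance $\delta$ of $z_j$. Thus
\[
|G-\max_j\pi_j|\le3C_1\delta^\kappa\qquad\text{on }\Pi(\calM).
\]
Each $\pi_j$ has degree $2b$ and coefficients bounded by
$C\delta^{\kappa-2b}$.

\emph{Evaluation by a network.} We recall the multiplication of
\citet{yarotsky2017}. The tent map $\Lambda(t)=2t_+-4(t-1/2)_+$ preserves
$[0,1]$, and there $\psi(t)=t-t^2$ satisfies
$\psi=(\Lambda+\psi\circ\Lambda)/4$. Iterating shows that $t^2$ is within
$4^{-r-1}$ of $t-\sum_{l=1}^r4^{-l}\Lambda^{\circ l}(t)$, which is computed
by $r$ layers of three units. Use $uv=2\{(u+v)/2\}^2-u^2/2-v^2/2$ and clip
the result to $[0,1]$. Then $r+1$ layers of nine units multiply two numbers
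in $[0,1]$ with error at most $4^{-r}$. With
$r=\lceil b\log_2(1/\delta)\rceil$, repeated multiplication computes any
monomial of degree at most $2b$ on $I$ to within $2b\delta^{2b}$.

One unit can carry a bounded quantity to the next layer, as $t=(t+c)_+-c$
for large $c$. Reserve $2p+1$ units for $z=\Pi(x)$, one for a running sum,
and one for a running maximum, updated by $\max(u,v)=u+(v-u)_+$. Evaluate
$\pi_1,\dots,\pi_J$ in turn, one monomial at a time. The resulting network
has width $2p+12\le W$, depth at most $C\delta^{-p}\log(1/\delta)$ and error
at most $C\delta^\kappa$.

Finally take $\delta=C_2L^{-1/p}$, with $C_2$ so large that the depth is at
most $D$, and pad with layers that copy the output. The error is at most
$CL^{-\kappa/p}\le C\varepsilon_n$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:in}}\label{sec:pf-in}

Take $\lambda=\{h_n/(\xi_n+\tau_n)\}^{1/2}$. By \eqref{eq:rate},
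$\lambda\to0$ and
$\lambda\tau_n\le h_n/\lambda=(h_n\xi_n+h_n\tau_n)^{1/2}=o(\xi_n)$.
Lemma~\ref{lem:dev}, Markov's inequality and Assumption~\ref{as:gen} give
\[
|\wh R(w)-R(w)|\le\lambda R(w)+o_p(\xi_n)
\qquad\text{uniformly in }w\in\calW_n .
\]
This proves the first assertion, since $R$ and $\xi_n$ are at most $1/4$.
By the definition of $\wh w$, it also gives
\begin{equation}\label{eq:oracle}
(1-\lambda)R(\wh w)\le(1+\lambda)\inf_{\calW_n}R+o_p(\xi_n).
\end{equation}

Given $w\in\calW$, apply Lemma~\ref{lem:app} to each score to obtain
$w'\in\calW_n$. The derivative of softmax in a direction $u$ has entries
$w_m(u_m-\sum_{m'}w_{m'}u_{m'})$, so its $\ell_1$ norm is at most
$2\|u\|_\infty$. Hence $\|w'-w\|_1$ and $\|\nu_{w'}-\nu_w\|$ are at most
$C\varepsilon_n$ throughout $\calX$. The triangle inequality in $L^2(P_X)$
gives $R(w')^{1/2}\le R(w)^{1/2}+C\varepsilon_n$. Therefore
\[
\inf_{\calW_n}R\le(\xi_n^{1/2}+C\varepsilon_n)^2=\{1+o(1)\}\xi_n ,
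\]
and \eqref{eq:oracle} yields $R(\wh w)\le\{1+o_p(1)\}\xi_n$.
Assumption~\ref{as:hold} gives $R(\wh w)\ge\xi_n$. \qed

\subsection{Proof of Theorem~\ref{thm:out}}\label{sec:pf-out}

For every gate, $\|\wh\nu_w-\mu\|$ and $\|\nu_w-\mu\|$ are at most $1/2$ and
differ by at most $\wh a_n$. So
$\sup_w|\Rout(w)-R(w)|\le\wh a_n=o_p(\xi_n)$. By Theorem~\ref{thm:in}, the
numerator and the denominator are both $\{1+o_p(1)\}\xi_n$. \qed

\section{Planar Covariates}\label{sec:plane}

We complete Lemma~\ref{lem:app} for $q=2$. Here $d=p\log2$ is smaller than
$p$, so \eqref{eq:arch} prescribes fewer layers than the construction above
uses. We quote Theorem~4.1 of \citet{yarotsky2020}: a function with
$\kappa$-H\"older norm at most one on $[0,1]^p$ is uniformly within
$C(D^{-1}\log D)^{2\kappa/p}$ of a fully connected ReLU network of width
$2p+10$ and depth $D$. For depth of order $L\log L$, this error is at most
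$CL^{-2\kappa/p}\le C\varepsilon_n$, because $2\log2>1$. After rescaling,
this settles $p=2$.

If $p=1$, the curve $\calM$ is locally a graph over a coordinate axis. Cover
it by finitely many $\ell_1$ balls, with centres $o_j$ and radii $\rho_j$,
such that $x=\Phi_j(t_j(x))$ on the part of $\calM$ in the doubled ball. Here
$t_j(x)$ is a coordinate of $x$ and $\Phi_j:\mbR\to\mbR^2$ is smooth. Then
\[
g(x)=\max_j\bigl\{(g\circ\Phi_j)(t_j(x))
-2c_0(\|x-o_j\|_1/\rho_j-1)_+\bigr\},\qquad x\in\calM .
\]
Indeed, the $j$th term equals $g(x)$ on the ball, is at most $g(x)$ on the
doubled ball, and is at most $-c_0$ outside it. Approximate the univariate
functions $g\circ\Phi_j$ in turn, each with twelve units per layer and a
fixed fraction of the depth. The same units compute the penalties exactly.
Two further units carry $x$ and one carries the running maximum, so the
width is $15\le W$. \qed

\section{Two Variants of the Setting}

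The in-sample risk may instead be defined conditionally on the covariates,
as in \citet{gao2026}, with $o_p$ in Assumption~\ref{as:rate}. The proof of
Theorem~\ref{thm:in} then applies with $P_X$ replaced by the empirical
measure and $x_i'=x_i$. The lower bound persists because an optimal gate
minimises $f_w(x)$ at $P_X$-almost every $x$.

The scores may also share their hidden layers, as in the implementation in
Section~4.2 of \citet{gong2026}. Such gates form a subclass of $\calW_n$, so
Lemma~\ref{lem:dev} still holds. If $q\ne2$ and $M\le W-2p-11$, the scores
in Lemma~\ref{lem:app} can be computed one after another and stored in one
unit each, and both theorems follow. Some bound on $M$ is needed for this
approximation step, since shared layers confine the score vector to an
affine space of dimension at most $W$.

\end{document}
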